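# The Limits of Stochastic Greedy Steps under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization when new elements can only be found through greedy steps that are $\mu$-approximate in expectation. Under a cardinality constraint such steps yield a $1-e^{-\mu}$ approximation. Our main result is that under a partition matroid no algorithm can obtain this guarantee from them, however many steps it takes. In particular, exact greedy steps cannot yield $1-1/e$.

The barrier persists when a step may average marginal contributions over $r$ sets: for fixed $\mu$, the optimal ratio is $1-e^{-\mu}-(\log r)^{-\Theta(1)}$. When the sets are unions of $\ell$ blocks, it is $1-e^{-\mu}-\Theta(1/\ell)$. The positive results hold for every matroid, with exponentially high probability. Our method also shows that $2^{\Theta(1/\varepsilon)}$ Nemhauser–Wolsey inequalities are necessary and sufficient to bound the optimum within a factor of $1-1/e-\varepsilon$. Under a cardinality constraint one inequality is enough.

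## 1. Introduction

This paper is about the power of the greedy step. Throughout, $f:2^N\to\mathbb R$ is monotone and submodular, with $f(\emptyset)=0$. That is, the marginal contribution $f_S(a)=f(S+a)-f(S)$ is nonnegative and does not increase with $S$. We seek an independent set of large value in a matroid of rank $k$, and write $\mathrm{OPT}$ for the optimum.

The ground set is often too large to list: its elements may be routes or packings. One then has a subroutine that, given $S$, finds a feasible element whose marginal contribution is at least $\mu$ times the best. With this subroutine the greedy algorithm obtains $1-e^{-\mu}$ under a cardinality constraint and $\mu/(1+\mu)$ under a matroid (Nemhauser et al., 1978; Fisher et al., 1978; Goundan & Schulz, 2007).

Hassidim & Singer (2017) considered steps whose quality is random with mean $\mu$, and showed that the cardinality guarantee essentially survives with high probability when $k$ is large. For a matroid they obtained $\mu/2$ in expectation. They also gave examples on which stochastic greedy and stochastic local search fail.

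The ratio $1-1/e$ is attainable under matroids by continuous greedy (Calinescu et al., 2011), non-oblivious local search (Filmus & Ward, 2012; Buchbinder & Feldman, 2024), and a Poisson swap process (Ganz Rozenman et al., 2026). All three maximize an *average* of marginal contributions over many sets. Plain greedy steps can also beat $1/2$: visiting the parts of a partition matroid in random order has a ratio between $0.5096$ and $0.576$ (Buchbinder et al., 2019). To our knowledge, earlier negative results of this kind concern specific algorithms. They leave room for a better use of backtracking, lookahead or infeasible sets.

*Can greedy steps be combined to give, under a matroid, the guarantee they give under a cardinality constraint?*

### 1.1. Our results

A *call* consists of an independent set $I$ that is not a base, sets $S_1,\dots,S_r$ called *contexts*, and weights $\omega_j\ge0$. The contexts need not be independent. An element $x\notin I$ is *admissible* if $I+x$ is independent, and its *score* is $\sum_j\omega_jf_{S_j}(x)$. A *stochastic greedy oracle with mean* $\mu\in(0,1]$ returns an admissible element whose expected score, given the call and the past, is at least $\mu$ times the largest admissible score.

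An algorithm knows $k$ and the elements returned so far, and forms all its sets from these elements. It may randomize, evaluate $f$ exactly, and make any number of calls. It is an *$r$-context algorithm* if each call has at most $r$ contexts, so ordinary greedy steps have $r=1$. It is an *$\ell$-block algorithm* if the contexts of each call are unions of blocks from a family of at most $\ell$ disjoint sets. The family may change between calls.

- **Greedy steps are insufficient.** No $r$-context algorithm has a ratio above
$$1-e^{-\mu}-\Omega\big(\mu^3/\log^2(2r)\big),$$
and no $\ell$-block algorithm has a ratio above $1-e^{-\mu}-\Omega(\mu^3/\ell)$. Both bounds hold for partition matroids (Theorems 7 and 8). The case $r=1$ answers the question above in the negative.

- **Robust guarantees for all matroids.** A local search with $\ell$ blocks and $2^{\ell-1}$ contexts obtains $1-e^{-\mu}-\mu^2/(2\ell)-\varepsilon$ with exponentially high probability (Theorem 2). For fixed $\mu$, the loss is therefore $\Theta(1/\ell)$ with $\ell$ blocks. With $r$ contexts it lies between $\Omega(1/\log^2 r)$ and $O(1/\log r)$.

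- **Certificates.** In the worst case, the best $r$ inequalities of Nemhauser & Wolsey (1981) bound the optimum within a factor of exactly $1-1/e-\Theta(1/\log r)$ (Theorem 9). This statement involves no oracle.

The constants in our lower bounds are very small and are not optimized. We do not determine the exact ratio for $r=1$, or the exponent of $\log r$ for $r$-context algorithms.

### 1.2. Applications

Taking $\mu=1$ also limits the standard methods on explicit ground sets.

- **Non-oblivious local search.** The potential of Buchbinder & Feldman (2024) combines $2^{O(1/\varepsilon)}$ values of $f$. Any potential of this form with nonnegative coefficients needs $2^{\Omega(1/\sqrt\varepsilon)}$ terms for all its local optima to be $(1-1/e-\varepsilon)$-approximate.

- **Sampling in continuous greedy.** Suppose each step ranks the $n$ elements by their average marginal contribution to $r$ sampled sets, with arbitrary tie-breaking. Whatever the step size, a ratio of $1-1/e-\varepsilon$ requires
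$$r\ge\min\big\{2^{\Omega(1/\sqrt\varepsilon)},\ \Omega(\log n/(\log\log n)^3)\big\}.$$

### 1.3. Organization of the paper

Section 2 presents the algorithm. Section 3 proves the lower bounds and derives the applications. Section 4 treats certificates.

## 2. Robust Local Search

The local search that fails in Hassidim & Singer (2017) can be stopped by one unlucky step. Ours never tests whether a swap helps. We use the potential of Buchbinder & Feldman (2024), with its coefficients adjusted to $\mu$. Unconditional random swaps also appear in Ganz Rozenman et al. (2026).

Let $A$ be an independent set colored with colors from $[\ell]$, and let $A_J$ consist of its elements with colors in $J$. Define
$$\lambda=1+\frac\mu\ell,\qquad \rho=1-\lambda^{-\ell},\qquad \alpha_s=\frac{\lambda^{s-1}}{s\binom\ell s},\qquad \Phi(A)=\sum_{\emptyset\ne J\subseteq[\ell]}\alpha_{|J|}f(A_J).$$
Since $\ell\ln\lambda\ge\mu-\mu^2/(2\ell)$, we have $\rho\ge1-e^{-\mu}-\mu^2/(2\ell)$.

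**Algorithm 1** ALWAYS-SWAP

1. Build a base $A_0$ with $k$ calls, and color it arbitrarily.
2. For $t=0,\dots,T-1$:
   - Draw $a\in A_t$ and $j\in[\ell]$ uniformly and independently, and set $I=A_t-a$.
   - Call the oracle with $I$, the contexts $I_J$ for $J\ni j$, and the weights $\alpha_{|J|}$.
   - Give the returned element color $j$ and add it to $I$ to form $A_{t+1}$.
3. Output the best of $A_0,\dots,A_{T-1}$.

The score of an element is exactly the increase in $\Phi$ when it is added to $I$. For a colored base $A$, let $G(A)$ be $1/\ell$ times the sum, over all pairs $(a,j)$, of the largest admissible score. Let $L(A)=\sum_{a\in A}(\Phi(A)-\Phi(A-a))$. Finally, put
$$V_S(B)=f(S)+\sum_{b\in B}f_S(b),\qquad \pi_J=\frac{\mu|J|\alpha_{|J|}}{\ell(\lambda^\ell-1)}.$$
Then $V_S(B)\ge f(B)$, and the $\pi_J$ sum to one over the nonempty sets $J$.

**Lemma 1.** *For every colored base $A$ and every base $B$, we have $L(A)\le e f(A)$ and*
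$$\mu G(A)-L(A)\ \ge\ \lambda^\ell\Big(\rho\sum_J\pi_JV_{A_J}(B)-f(A)\Big).$$

*Proof.* We follow the calculation of Buchbinder and Feldman. Let $F_s$ be the average of $f(A_J)$ over $|J|=s$. Submodularity, applied to each color class, gives
$$L(A)\le\sum_J\alpha_{|J|}\sum_{j\in J}\big(f(A_J)-f(A_{J-j})\big)=\sum_{s=1}^\ell\lambda^{s-1}(F_s-F_{s-1}).$$
The last sum is at most $ef(A)$. By telescoping, it equals
$$\lambda^\ell f(A)-(\lambda^\ell-1)\sum_J\pi_Jf(A_J).$$

By Brualdi (1969), there is a bijection $b:A\to B$ such that $A-a+b(a)$ is a base for every $a\in A$. So $b(a)$ is admissible once $a$ is removed. Its marginal contribution to $A_J-a$ is at least $f_{A_J}(b(a))$. Hence
$$\mu G(A)\ge(\lambda^\ell-1)\sum_J\pi_J\sum_{b\in B}f_{A_J}(b).$$
Subtracting the two bounds proves the lemma. □

**Theorem 2.** *For every matroid, every oracle with mean $\mu$, and every $\varepsilon\in(0,1)$, Algorithm 1 satisfies*
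$$\frac1T\sum_{t<T}f(A_t)\ge(\rho-\varepsilon)\,\mathrm{OPT}$$
*with probability at least $1-2\exp\big(-\frac{\varepsilon^2T}{300k(1+\ln\ell)}\big)$.*

*Proof.* Scale so that $\mathrm{OPT}=1$. Then $0\le\Phi\le R:=e(1+\ln\ell)$. Let $d_t,g_t\in[0,R]$ be the potential lost by the removal and gained by the insertion in step $t$. Let $\bar d_t,\bar g_t$ be their expectations given the earlier steps. Lemma 1, with $B$ optimal, gives
$$\bar d_t\le e/k,\qquad \bar g_t-\bar d_t\ge\lambda^\ell(\rho-f(A_t))/k. \tag{1}$$

Put $\delta=\varepsilon/10$, $\theta=\delta/R$ and $x=\delta T/k$. We may assume $R\le x$, since otherwise the probability bound is vacuous. The inequality $e^y\le1+y+y^2$ for $|y|\le1$, applied conditionally at each step, shows that
$$\exp\Big(\theta\sum_t\big(d_t-(1+\delta)\bar d_t\big)\Big)\quad\text{and}\quad\exp\Big(\theta\sum_t\big((1-\delta)\bar g_t-g_t\big)\Big)$$
have expectation at most one. So both sums are at most $x$, except with probability $2e^{-\theta x}$. When they are,
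$$R\ge\sum_t(g_t-d_t)\ge(1-\delta)\sum_t(\bar g_t-\bar d_t)-2ex-2x.$$
Thus $\sum_t(\bar g_t-\bar d_t)\le(3+2e)x/(1-\delta)\le\varepsilon T/k$, and (1) completes the proof. □

## 3. Inapproximability with Greedy Steps

Our instances are partition matroids with $k$ parts of capacity one. Part $i$ contains one optimal element $o_i$ and many *decoys*. We write $D$ for the set of decoys and $p(a)$ for the part of $a$.

The starting point is the classical type of instance (Nemhauser & Wolsey, 1978) in which each decoy takes a $\mu/k$ fraction of the remaining value of every $o_i$. We tilt it so that a decoy returned for a context takes slightly more from the parts that the context has not used. A correction term keeps the decoys competitive in every part. This term vanishes on all bases, so we never have to track how an algorithm combines its answers.

Given $\mu$ and a parameter $\Gamma\ge1$, fix
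$$k=\Big\lceil\frac{2\cdot10^7\,\Gamma}{\mu^3}\Big\rceil,\quad q=1-\frac\mu k,\quad C=100\Gamma,\quad \eta=\frac{\mu^2}{200C},\quad \Delta=\frac{\eta\mu}{100}=\frac{\mu^3}{2\cdot10^6\,\Gamma}.$$
A set is *small* if it has fewer than $s_0=\lceil(k/\mu)\ln(2k)\rceil$ elements. Note that $s_0\ge2k$.

### 3.1. Smooth perturbations

Write $\partial_ah(S)=h(S+a)-h(S)$. A function $h:2^D\to\mathbb R$ is *$\Gamma$-smooth* if
$$|h(S)|\le\Gamma,\qquad|\partial_ah(S)|\le\Gamma/k,\qquad|\partial_a\partial_bh(S)|\le\Gamma/k^2$$
for distinct $a,b\notin S$. Each bound is required whenever the sets it involves have size at most $3k$.

**Claim 3.** *If $g$ is $\Gamma_1$-smooth and $h$ is $\Gamma_2$-smooth, then $g+h$ is $(\Gamma_1+\Gamma_2)$-smooth and $gh$ is $4\Gamma_1\Gamma_2$-smooth. If $h_a$ is $\Gamma$-smooth for each $a\in D$, then $H(S)=\frac1k\sum_{a\in S}h_a(S)$ is $5\Gamma$-smooth.*

*Proof.* Sums are immediate. For products, apply the identity $\partial_a(gh)(S)=\partial_ag(S)\,h(S+a)+g(S)\,\partial_ah(S)$ once or twice. For $H$, use $|S|\le3k$ and
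$$k\,\partial_bH(S)=h_b(S+b)+\sum_{a\in S}\partial_bh_a(S),$$
$$k\,\partial_b\partial_cH(S)=\partial_ch_b(S+b)+\partial_bh_c(S+c)+\sum_{a\in S}\partial_b\partial_ch_a(S).\qquad\square$$

Let $\chi(s)$ equal $1$ for $s\le k$, equal $\frac12\big(1+\cos(\pi(s/k-1))\big)$ for $k\le s\le2k$, and equal $0$ for $s\ge2k$. For a set function $K$ define
$$u^K(S)=q^{|S|}\big(1+\eta E(S)\big),\qquad E(S)=\chi(|S|)\big(K(S)+C\big)-C.$$
The map $K\mapsto u^K$ is affine.

**Lemma 4.** *Let $K$ be $C$-smooth with $K(\emptyset)=0$. Then $u^K$ is nonincreasing and supermodular, $u^K(\emptyset)=1$, and $0\le u^K(S)\le2q^{|S|}$. In particular, $u^K(S)\le1/k$ unless $S$ is small. For $a\notin S$ and $s=|S|$,*
$$-k\,\partial_au^K(S)\ \ge\ \mu\,u^K(S)-\eta\,q^{s+1}\chi(s)\,k\,\partial_aK(S). \tag{2}$$

*Proof.* The function $\chi(|S|)$ is $5$-smooth. By Claim 3, $E$ is $41C$-smooth, so $\eta E$ is $(\mu^2/4)$-smooth. Since $E$ is constant on sets of size at least $2k$, these bounds hold at every size. This gives the bounds on $u=u^K$. Direct expansion gives
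$$-k\,\partial_au=q^s\big[\mu(1+\eta E)-q\eta k\,\partial_aE\big],$$
$$k^2\partial_a\partial_bu=q^s\big[\mu^2(1+\eta E)-q\mu\eta k(\partial_aE+\partial_bE)+q^2\eta k^2\partial_a\partial_bE\big].$$
The first bracket is at least $3\mu/4-\mu^2/4\ge0$. The second is at least $3\mu^2/4-\mu^3/2-\mu^2/4\ge0$. Finally,
$$\partial_aE(S)=\chi(s)\,\partial_aK(S)+\big(\chi(s+1)-\chi(s)\big)\big(K(S+a)+C\big).$$
The last term is nonpositive for $s<2k$ and zero otherwise. This proves (2). □

The loss that we impose on the algorithm is measured by
$$\gamma(t)=t(1-t)-\frac18,\qquad P(S)=\frac1k\sum_{s=0}^{|S|-1}\gamma(s/k).$$
On $[0,3]$ we have $|\gamma|\le49/8$ and $|\gamma'|\le5$, so $P$ is $19$-smooth.

**Claim 5.** *If $|B|=k$ and $K(B)=\mu P(B)/q$, then*
$$\frac{1-u^K(B)}{1-1/k}\le1-e^{-\mu}-\Delta.$$

*Proof.* We have $P(B)=\frac1{24}-\frac1{6k^2}\ge\frac1{25}$ and $q^{k-1}\ge(1-1/k)^{\mu(k-1)}\ge e^{-\mu}$. Therefore
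$$u^K(B)=q^k+\eta\mu q^{k-1}P(B)\ge e^{-\mu}-\frac1k+\frac{\eta\mu}{68}.$$
The ratio is thus at most $1-e^{-\mu}+3/k-\eta\mu/68$. The claim follows from $k\ge700/(\eta\mu)$. □

### 3.2. The construction

Let $\Lambda$ be a finite set of labels. A *detector* is a map $w:\mathbb Z_{\ge0}^\Lambda\to\mathbb R^k$ whose coordinates sum to zero and are $\Gamma$-smooth. Smoothness here means the same three bounds, on vectors of total at most $3k$, where the two increments may use the same label.

For a labeled set $S$, let $w(S)$ be the value of $w$ on its vector of label counts. We say that $w$ *detects* $S$ if
$$\frac1k\sum_{b\in S}w_{p(b)}(S)\ge t(1-t)-\frac1{16},\qquad\text{where }t=|S|/k. \tag{3}$$

Fix a finite nonempty family $\mathcal W$ of detectors and an integer $m$. A family of contexts in $D$ is *detectable* if there are a set $U\subseteq D$ with $|U|\le m$, a labeling of $U$, and a single $w\in\mathcal W$ such that:

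- every small context lies in $U$;
- $w$ detects every context of size less than $2k$.

**Lemma 6.** *For all $\Lambda$, $\mathcal W$ and $m$ there is an instance with the following properties.*

1. *Every independent subset of $D$ has value at most $(1-e^{-\mu}-\Delta)\,\mathrm{OPT}$.*
2. *For every detectable family and every part $i$, some decoy $a$ in part $i$ satisfies $f_S(a)\ge\mu f_S(o_i)$ for all contexts $S$ in the family.*

*Proof.* **The decoys.** Let $D=[k]\times\mathcal W\times[n_0]$, so that each decoy has a part and a detector. Each decoy $a$ also assigns a label $c_a(b)\in\Lambda\cup\{\bot\}$ to every decoy $b$, with $c_a(a)=\bot$. We need the following property.

> (∗) For every $i$, every $w$, and every labeled set $U$ with $|U|\le m$, there is a decoy $a\notin U$ with part $i$ and detector $w$ such that $c_a$ agrees with the labeling of $U$, and $c_b(a)=\bot$ for all $b\in U$.

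We choose the labels $c_a(b)$ for $a\ne b$ independently and uniformly, as in the tournament argument of Erdős (1963). Each requirement in (∗) has at least $n_0-m$ candidates. They succeed independently, each with probability at least $(|\Lambda|+1)^{-2m}$. So (∗) fails with probability at most
$$k|\mathcal W|\,(|D||\Lambda|+1)^m\exp\big(-(n_0-m)(|\Lambda|+1)^{-2m}\big). \tag{4}$$
This is below one for all large $n_0$. Fix labels that satisfy (∗).

**The function.** Let $W^a(S)$ be the detector of $a$ applied to the counts of the labels $c_a(b)$, $b\in S$, ignoring $\bot$. Each coordinate of $W^a$ is $\Gamma$-smooth. For $S\subseteq D$ define
$$Z_i(S)=\frac1k\sum_{a\in S}W^a_i(S),\qquad Y(S)=\frac1k\sum_{b\in S}Z_{p(b)}(S),\qquad M=\frac\mu q\,(P-Y).$$
By Claim 3, $Z_i$ is $5\Gamma$-smooth and $Y$ is $25\Gamma$-smooth. Since $\mu/q\le2$, both $M$ and $M+Z_i$ are $C$-smooth. They vanish at $\emptyset$.

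Put $u_i=u^{M+Z_i}$. As $\sum_iZ_i=0$, the average of the $u_i$ is $u^M$. For $X\subseteq D\cup\{o_1,\dots,o_k\}$ let
$$\hat f(X)=1-\frac1k\sum_{i:\,o_i\notin X}u_i(X\cap D),\qquad f(X)=\min\{\hat f(X),\,1-1/k\}.$$

By Lemma 4, $\hat f(\emptyset)=0$ and all first differences of $\hat f$ are nonnegative. Its second differences are nonpositive:

- for two decoys, because each $u_i$ is supermodular;
- for a decoy and $o_i$, because $u_i$ is nonincreasing;
- for two optimal elements, because they are zero.

So $\hat f$ is monotone and submodular, and so is its truncation $f$. The base $\{o_1,\dots,o_k\}$ attains $\mathrm{OPT}=1-1/k$.

**Property 1.** A base $B\subseteq D$ meets every part once, so
$$Y(B)=\frac1k\sum_iZ_i(B)=0.$$
Hence $M(B)=\mu P(B)/q$. Since $f(B)\le1-u^M(B)$, Claim 5 applies. Every independent subset of $D$ lies in such a base.

**Property 2.** Let $U$, its labeling and $w$ witness that the family is detectable. Take $a$ from (∗), and let $S$ be a context of size $s$. If $S$ is not small, then $f(S)=1-1/k$ and both marginal contributions are zero. So assume that $S$ is small, which implies $S\subseteq U$ and $a\notin S$.

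By (∗), $W^b(S+a)=W^b(S)$ for $b\in S$, and $W^a(S+a)=w(S)$. Thus $Z(S+a)=Z(S)+w(S)/k$, and
$$k\,\partial_aY(S)=Z_i(S)+\frac{w_i(S)}k+\frac1k\sum_{b\in S}w_{p(b)}(S).$$
If $s<2k$, then by (3) and $\Gamma/k\le1/16$, this is at least $Z_i(S)+\gamma(s/k)$. Since $k\,\partial_aP(S)=\gamma(s/k)$, we obtain
$$qk\,\partial_aM(S)\le-\mu Z_i(S).$$
If $s\ge2k$, then $\chi(s)=0$. In both cases (2) yields
$$k\hat f_S(a)=-k\,\partial_au^M(S)\ge\mu\big(u^M(S)+\eta q^s\chi(s)Z_i(S)\big)=\mu\,u_i(S)=\mu k\hat f_S(o_i).$$
Truncation preserves this inequality, because $f_S(x)=\min\{\hat f_S(x),\,1-1/k-f(S)\}$ and $\mu\le1$. □

Consider the oracle that returns an admissible decoy of highest score. By Property 2, its answer to any call with detectable contexts is $\mu$-approximate among *all* admissible elements. An algorithm that makes only such calls never learns an optimal element, so Property 1 bounds its output on every run. It remains to construct detectors.

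For $Q\subseteq[k]$ define $v^Q=\mathbf 1_Q-(|Q|/k)\mathbf 1$. Its entries lie in $[-1,1]$ and sum to zero.

### 3.3. Lower bound for arbitrary contexts

**Theorem 7.** *For every $\mu\in(0,1]$ and $r\ge1$ there are a partition matroid, a monotone submodular function and a deterministic oracle with mean $\mu$ on which every $r$-context algorithm outputs a set of value at most*
$$\Big(1-e^{-\mu}-\frac{10^{-10}\mu^3}{\ln^2(2r)}\Big)\mathrm{OPT}.$$
*For $\mu=1$ the ground set can be taken to have size $2^{O(r\log^3(2r))}$.*

*Proof.* Let $\beta=16\ln(2r)$, $\Gamma=2\beta^2$, $\Lambda=[k]$ and $m=rs_0$. For each tuple $(Q_1,\dots,Q_r)$ of subsets of $[k]$, the family $\mathcal W$ contains the softmax detector
$$w(x)=\sum_j\theta_j(x)\,v^{Q_j},\qquad \theta_j(x)=\frac{e^{\beta\sigma_j(x)}}{\sum_{j'}e^{\beta\sigma_{j'}(x)}},\qquad\sigma_j(x)=\frac{\langle x,v^{Q_j}\rangle}k.$$

To check smoothness, treat $x$ as real and let $v=v^{Q_j}$ with probability $\theta_j(x)$. Then $w=\mathbb E v$. A first partial derivative of $w_i$ is $\beta/k$ times a covariance of entries of $v$, which has absolute value at most $1$. A second partial derivative is $(\beta/k)^2$ times a mixed third central moment, which has absolute value at most $2$. So $w$ is a detector.

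Given contexts $S_1,\dots,S_r$, let $U$ be the union of the small ones. Label each element by its part, and take $Q_j=p(S_j)$. The entropy of $\theta(x)$ is at most $\ln r$, so
$$\frac{\langle x,w(x)\rangle}k=\sum_j\theta_j\sigma_j\ge\frac1\beta\ln\sum_je^{\beta\sigma_j}-\frac{\ln r}\beta\ge\max_j\sigma_j-\frac1{16}.$$
If $x$ is the count vector of $S_j$ and $t=|S_j|/k$, then $\sigma_j(x)=t(1-|Q_j|/k)\ge t(1-t)$. This gives (3). Every family of at most $r$ contexts is therefore detectable, and Lemma 6 applies.

Finally, $|\mathcal W|\le2^{kr}$, and (4) is below one for some $n_0=2^{O(m\log k)}$. For $\mu=1$ we get $\log|D|=O(rk\log^2k)$ with $k=O(\log^2(2r))$. □

**The applications.** Take $\mu=1$. Consider a local search whose state is a base together with $r$ of its subsets, and whose potential is a nonnegative combination of their values. A move exchanges one element and chooses, from a fixed menu, the subsets that the new element joins. Take a state of maximum potential among those made of decoys. By Property 2, inserting $o_i$ gains no more than inserting some decoy in the same way. So this state is a local optimum, and Property 1 bounds its value.

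Similarly, continuous greedy with $r$ samples per step never gives weight to any $o_i$ if ties favor decoys. Padding the instance with elements of zero marginal contribution gives the bound stated in Section 1.2.

**Naming unseen elements does not help.** Suppose the algorithm may use any of the $n$ elements, but makes only $o(n)$ calls and value queries, with $r$ and $\mu$ fixed. Permute the names at random within each part. Sets of size at least $s_0+k$ have value $1-1/k$ and reveal nothing. After each query, disclose the identities of the elements in all smaller sets it uses, and of the returned element.

Until an optimal element is disclosed, the answers are determined by the disclosed identities, and each $o_i$ is uniform among the undisclosed names in its part. Only $o(n)$ names are disclosed or output. So, as $n_0\to\infty$, the bound of Theorem 7 holds with probability $1-o(1)$.

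### 3.4. Tight lower bound for blocks

**Theorem 8.** *For every $\mu\in(0,1]$ and $\ell\ge1$ there are a partition matroid, a monotone submodular function and a deterministic oracle with mean $\mu$ on which every $\ell$-block algorithm outputs a set of value at most*
$$\big(1-e^{-\mu}-10^{-8}\mu^3/\ell\big)\,\mathrm{OPT}.$$

*Proof.* Let $\Gamma=48\ell$, $\Lambda=[\ell]$ and $m=\ell s_0$. Let $\mathcal W$ consist of the linear maps
$$w(x)=\sum_{j\in H}\frac{x_j}{n_j}\,v^{Q_j},$$
where $H\subseteq[\ell]$, $Q_j\subseteq[k]$, and the $n_j$ are integers in $[k/(16\ell),2k)$. First differences are at most $16\ell/k$ in absolute value, second differences vanish, and $w(0)=0$. So these maps are detectors.

Given blocks $B_1,\dots,B_\ell$, let $U$ be the union of the small blocks, and label each element by its block. Let $H$ index the blocks whose sizes lie in $[k/(16\ell),2k)$. For $j\in H$ take $n_j=|B_j|$ and $Q_j=p(B_j)$.

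Let $S$ be a union of blocks with $t=|S|/k<2$. Put $H'=\{j\in H:B_j\subseteq S\}$ and $t'=\frac1k\sum_{j\in H'}|B_j|$. Then $t-1/16\le t'\le t$. For $j\in H'$, let $N_j$ count the elements of $S$ whose part lies in $Q_j$. We have $N_j\ge|B_j|\ge|Q_j|$, and hence
$$\frac1k\sum_{b\in S}w_{p(b)}(S)=\frac1k\sum_{j\in H'}\big(N_j-t|Q_j|\big)\ge(1-t)t'\ge t(1-t)-\frac1{16}.$$
So the family of all unions of blocks is detectable, and Lemma 6 applies. □

## 4. Certificates

Every set $S$ gives an inequality $f(B)\le V_S(B)$ that is linear in $B$. A family $\mathcal S$ of sets therefore certifies the bound
$$\mathrm{OPT}\le\mathrm{val}(\mathcal S):=\max_{B\text{ base}}\ \min_{S\in\mathcal S}V_S(B).$$
These are the bounds used in the constraint generation method of Nemhauser & Wolsey (1981). Under a cardinality constraint, the standard analysis of greedy shows that one of its prefixes $S$ has $\mathrm{OPT}\ge(1-1/e)\,\mathrm{val}(\{S\})$. Under a matroid, exponentially many sets are needed to approach this factor.

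**Theorem 9.** *Let $r\ge1$. Every instance has a family $\mathcal S$ of at most $r$ sets with*
$$\mathrm{OPT}\ge\Big(1-\frac1e-\frac1{2\lfloor\log_2(r+1)\rfloor}\Big)\mathrm{val}(\mathcal S).$$
*There is an instance on a partition matroid in which every family of at most $r$ sets has*
$$\mathrm{OPT}\le\Big(1-\frac1e-\frac{10^{-8}}{\ln(2r)}\Big)\mathrm{val}(\mathcal S).$$

*Proof.* Let $\mu=1$ throughout.

**Upper bound.** This direction is implicit in Buchbinder & Feldman (2024). Take $\ell=\lfloor\log_2(r+1)\rfloor$ and a colored base $A$ that maximizes $\Phi$. Then $G(A)\le L(A)$. By Lemma 1, every base $B$ satisfies $\rho\sum_J\pi_JV_{A_J}(B)\le\mathrm{OPT}$. So we may take $\mathcal S=\{A_J:J\ne\emptyset\}$.

**Tight lower bound.** No hidden optimal elements are needed here. This lets us use the softmax itself instead of its gradient, which saves a logarithm. Use the parameters of Section 3 with $\Gamma=\beta=16\ln(2r)$. For each part and each tuple $(Q_1,\dots,Q_r)$ of subsets of $[k]$, the ground set has $rs_0+1$ elements. For an element $a$ with this tuple define
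$$\psi_a(S)=\frac1\beta\ln\Big(\frac1r\sum_j\exp\big(\beta\langle x,v^{Q_j}\rangle/k\big)\Big),$$
where $x_i$ counts the elements of $S$ in part $i$.

As a function of real $x$, $\psi_a$ is convex, and its $k$ partial derivatives sum to zero. Its first and second partial derivatives have absolute values at most $1/k$ and $\beta/k^2$. It vanishes on $\emptyset$ and on every base. In particular, it is $\beta$-smooth. Set
$$Y(S)=\frac1k\sum_{a\in S}\psi_a(S),\qquad M=\frac{P-Y}q,\qquad f=\min\{1-u^M,\,1-1/k\}.$$
By Claim 3, $M$ is $C$-smooth, so $f$ is monotone and submodular by Lemma 4. Since $Y$ vanishes on bases, Claim 5 gives
$$\mathrm{OPT}\le(1-1/e-\Delta)(1-1/k).$$

It remains to show that $\mathrm{val}(\{S_1,\dots,S_r\})\ge1-1/k$ for any $r$ sets. In each part $i$, choose an element $a_i$ with tuple $(p(S_1),\dots,p(S_r))$ that lies in no small $S_j$. Let $B=\{a_1,\dots,a_k\}$, and fix $S=S_j$. If $S$ is not small, then $V_S(B)\ge f(S)=1-1/k$. Otherwise,
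$$k\,\partial_{a_i}Y(S)=\psi_{a_i}(S+a_i)+\sum_{b\in S}\partial_{a_i}\psi_b(S).$$

Let $t=|S|/k$. Keeping only the $j$-th summand in the definition of $\psi_{a_i}$ shows that the first term is at least $t(1-t)-1/k-1/16\ge\gamma(t)$. By convexity, $\sum_i\partial_{a_i}\psi_b(S)$ is at least the sum of the partial derivatives of $\psi_b$, which is zero. Hence $\sum_i\partial_{a_i}M(S)\le0$, and summing (2) over $i$ gives
$$-\sum_i\partial_{a_i}u^M(S)\ge u^M(S).$$

Put $d=1-1/k-f(S)$, so that $0\le d\le u^M(S)$. Then
$$\sum_if_S(a_i)=\sum_i\min\{-\partial_{a_i}u^M(S),\,d\}\ge d.$$
Thus $V_S(B)\ge1-1/k$, as required. □

## References

Brualdi, R. A. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1969.

Buchbinder, N. and Feldman, M. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. In *FOCS*, 2024.

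Buchbinder, N., Feldman, M., Filmus, Y., and Garg, M. Online submodular maximization: Beating 1/2 made simple. In *IPCO*, 2019.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

Erdős, P. On a problem in graph theory. *The Mathematical Gazette*, 1963.

Filmus, Y. and Ward, J. A tight combinatorial algorithm for submodular maximization subject to a matroid constraint. In *FOCS*, 2012.

Fisher, M. L., Nemhauser, G. L., and Wolsey, L. A. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Studies*, 1978.

Ganz Rozenman, A., Kulik, A., Schwartz, R., and Singh, M. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.

Goundan, P. R. and Schulz, A. S. Revisiting the greedy approach to submodular set function maximization. *Optimization Online*, 2007.

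Hassidim, A. and Singer, Y. Robust guarantees of stochastic greedy algorithms. In *ICML*, 2017.

Nemhauser, G. L. and Wolsey, L. A. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

Nemhauser, G. L. and Wolsey, L. A. Maximizing submodular set functions: Formulations and analysis of algorithms. *Annals of Discrete Mathematics*, 1981.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
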